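# Approximability of Revenue Management under the Markov Chain Choice Model with Limited Patience

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Markov chain choice model, a customer moves among unavailable products without ever tiring. Feldman and Topaloglu (2017) left open what can be done when the number of moves is limited. We study this question for every fixed distribution of the limit, which we call the patience, taking its parameters to be rational. First, if the largest possible patience is $m$, then a $1/(em)$ fraction of the optimal assortment revenue is achievable in polynomial time. For large $m$, no polynomial time algorithm guarantees more than $O(\log^3 m/m)$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Up to logarithmic factors, the model is therefore as hard to approximate as an arbitrary distribution over preference lists of length $m$. Second, assuming $\mathrm{P}\ne\mathrm{NP}$ and the Unique Games Conjecture, a constant factor approximation exists if and only if the patience is bounded or its tail probabilities are within constant factors of a geometric sequence. For Poisson and power law patience, $\mathrm{P}\neq\mathrm{NP}$ alone rules out a constant factor. With $\mathrm{NP}\not\subseteq\mathrm{BPP}$ in place of $\mathrm{P}\ne\mathrm{NP}$, both results extend to single resource revenue management and to the choice based linear program for network revenue management.

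---

The Markov chain choice model is attractive because it combines a rich substitution pattern with tractable optimization. Feldman and Topaloglu (2017) solve its assortment problem by a linear program, describe the optimal policy for a single resource, and reduce the choice based linear program for a network to a compact one. All three results use the fact that a customer who has met twenty unavailable products behaves exactly like one who has met a single unavailable product.

In their conclusions, Feldman and Topaloglu consider a customer who gives up after $m$ transitions. They observe that purchase probabilities remain easy to compute, that their polyhedral argument fails, and that all three optimization problems become open. A natural hope is that the Markov structure still yields a good approximation. In this paper, we determine when it does. We allow the number of products that a customer is willing to visit to follow any fixed distribution with rational parameters.

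**Contributions.** First, we consider a patience whose largest possible value is $m$, which includes the deterministic limit. Offering each product with probability $1/m$, without looking at any data, earns a $1/(em)$ fraction of the optimal revenue. For large $m$, we show that no polynomial time algorithm improves this guarantee by more than a factor $O(\log^3 m)$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 1). The random assortment has the same guarantee for arbitrary preference lists of length $m$. Thus, in the worst case, a limit on the transitions removes almost all of the benefit of the Markov structure.

Second, we classify the patience distributions (Theorem 2). Assuming $\mathrm{P}\ne\mathrm{NP}$ and the Unique Games Conjecture, a constant factor approximation exists exactly when the patience is bounded or has a geometric tail up to constant factors. The boundary is delicate: a mixture of two geometric distributions admits a constant factor, but the sum of two independent and identically distributed geometric variables does not. For unbounded patience whose tail vanishes faster or slower than every exponential, we do not need the Unique Games Conjecture.

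Third, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$ in place of $\mathrm{P}\ne\mathrm{NP}$, we carry both results over to the single resource problem and the choice based linear program (Theorem 13).

**Related Literature.** The Markov chain choice model appears in Zhang and Cooper (2005). Blanchet et al. (2016) and Feldman and Topaloglu (2017) solve its assortment problem, and Désir et al. (2020) give constant factor approximations under cardinality and capacity constraints. Nip et al. (2017) prove strong NP-hardness for a model with a single transition that the seller steers through recommendations. Feldman et al. (2019) study preference lists of bounded length and prove strong NP-hardness for length two. Their result covers a limit of two visits, where the Markov property imposes essentially no restriction. We are not aware of an earlier inapproximability bound for the Markov chain model that grows with the limit, or of one for unbounded patience.

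Aouad et al. (2018) reduce the independent set problem to assortment optimization with general preference lists, and they analyze random assortments for short lists. We use their random assortment argument, as well as their idea of listing the neighbors of a vertex ahead of the vertex. Their reduction does not apply directly here, because customers who meet at a product in a Markov chain forget which list they were following. Overcoming this obstacle is the main work in this paper.

Our reductions start from the results of Alon et al. (1995) and Bhangale and Khot (2022), the latter building on Austrin et al. (2011), and from the conjecture of Khot (2002). The rescaling in Lemma 4 is a Doob transform. The layered construction in Section 3 is inspired by the classical Zykov and Tutte constructions of triangle-free graphs with large chromatic number. Lemma 11 uses the standard link between unique games and expansion; see Khot and Vishnoi (2015).

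**Organization.** In Section 1, we formulate the model and state the main theorems. In Section 2, we give the algorithms and a tool for building instances. In Section 3, we treat bounded patience and very light tails. In Sections 4 and 5, we treat the remaining distributions. In Section 6, we consider limited resources. In Section 7, we conclude.

## 1 Markov Chain Choice Model with Limited Patience

We write $[k]=\{1,\dots,k\}$. The products are $N=[n]$, and product $j$ has revenue $r_j\ge 0$. A customer first visits product $j$ with probability $\lambda_j\geq 0$, where $\sum_j\lambda_j\le1$. She purchases it if it is offered. Otherwise, she moves to product $i$ with probability $\rho_{j,i}$, where $\sum_i\rho_{j,i}<1$, and leaves with the remaining probability.

The customer also has an independent patience $M\in\{1,2,\dots\}\cup\{\infty\}$ and visits at most $M$ products, counting repetitions. Let $q_k=\mathbb P\{M\ge k\}$. If we offer $S\subset N$, then she purchases $j\in S$ with probability

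$$P_{j,S}=\sum_{k\ge1}\ \sum_{\substack{j_1,\dots,j_{k-1}\notin S\\ j_k=j}} q_k\,\lambda_{j_1}\,\rho_{j_1,j_2}\cdots\rho_{j_{k-1},j_k},\tag{1}$$

and $P_{j,S}=0$ for $j\notin S$. We want to solve

$$\max_{S\subset N}\Big\{\sum_{j\in N}r_j\,P_{j,S}\Big\}.\tag{Assortment}$$

The standard model has $q_k=1$ for all $k$. The open problem of Feldman and Topaloglu (2017) has $q_k=\mathbf 1(k\le m)$.

The sequence $q$ is fixed, and the input consists of rational $(\lambda,\rho,r)$. An *$\alpha$-approximation* is a polynomial time algorithm that always obtains at least $\alpha$ times the optimal objective value. We call $q$ *bounded* if $q_k=0$ for some $k$. We call it *nearly geometric* if there are $\theta\in(0,1]$ and $\kappa_1,\kappa_2>0$ such that

$$\kappa_1\,\theta^k\le q_k\le\kappa_2\,\theta^k\qquad\forall\,k\ge1.$$

Throughout, each $q_k$ is rational, and so is $\theta$ when $q$ is nearly geometric. Each of our reductions uses only finitely many values of $q$.

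**Theorem 1** *Suppose that $q$ is bounded and let $m$ be the largest $k$ with $q_k>0$. The Assortment problem has a $1/(em)$-approximation. There are absolute constants $C$ and $m_0$ such that, if $m\ge m_0$, then it has no $(C\log^3 m/m)$-approximation unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

**Theorem 2** *(a) If $q$ is bounded or nearly geometric, then the Assortment problem has an $\alpha$-approximation for some constant $\alpha>0$.*

*(b) Assume $\mathrm P\ne\mathrm{NP}$ and the Unique Games Conjecture. For every other $q$, there is no $\alpha$-approximation for any constant $\alpha>0$.*

*(c) Suppose that $q_k>0$ for all $k$, that $q_k\to0$, and that $(\ln q_k)/k$ tends to $-\infty$ or to $0$. Then the conclusion of (b) holds under $\mathrm P\ne\mathrm{NP}$ alone.*

We use two known facts about finding a largest independent set in graphs with maximum degree at most $d$. There are absolute constants $c',C'>0$ such that the following hold for every sufficiently large constant $d$.

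* **(IS1)** There is no $d^{-c'}$-approximation unless $\mathrm P=\mathrm{NP}$ (Alon et al. 1995).
* **(IS2)** There is no $(C'\log^2 d/d)$-approximation unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Bhangale and Khot 2022).

We state the Unique Games Conjecture in Section 5, where it is used.

## 2 Approximation Algorithms and Timed Graphs

The next lemma gives the algorithmic parts of both theorems.

**Lemma 3** *If $q_{m+1}=0$, then there is a $1/(em)$-approximation. If $q$ is nearly geometric, then there is a $(\kappa_1/\kappa_2)$-approximation.*

*Proof.* Suppose that $q_{m+1}=0$ and offer each product independently with probability $1/m$. Consider a sequence that contributes to (1) under an optimal assortment. Its last product differs from the earlier ones, of which there are at most $m-1$. So it contributes under the random assortment with probability at least $\frac1m(1-\frac1m)^{m-1}\ge\frac1{em}$. There are at most $mn^m$ sequences, so the method of conditional expectations gives a deterministic algorithm.

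Suppose that $q$ is nearly geometric. Let $\tilde P_{j,S}$ be the purchase probabilities in the standard model with parameters $(\theta\lambda,\theta\rho)$. By (1),

$$\kappa_1\tilde P_{j,S}\le P_{j,S}\le\kappa_2\tilde P_{j,S}.\tag{2}$$

It is enough to offer an optimal assortment for this standard model, which can be found in polynomial time. □

For the lower bounds, it helps to drop the requirement that the weights be probabilities. A *timed graph* is a directed acyclic graph, possibly with parallel arcs, with an origin that has no incoming arcs. Each arc has a positive rational *weight* and a positive integer *duration*. Each node $j$ other than the origin has a rational *value* $b_j\ge0$. A path from the origin to $j$ with total duration $k$ has *payoff*

$$b_j\,q_k\times(\text{product of the weights of its arcs}).$$

For a set $S$ of nodes other than the origin, let $F(S)$ be the total payoff of the paths from the origin that meet $S$ in their last node only.

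**Lemma 4** *An $\alpha$-approximation for the Assortment problem yields a set $S$ with $F(S)\ge\alpha\max F$, in time polynomial in the size of the timed graph and the sum of its durations.*

*Proof.* Split each arc into arcs of unit duration by inserting nodes of value zero. Give the original weight to the first piece and weight one to the others. Merge parallel arcs by adding their weights, and let $w_{i,j}$ be the resulting weights.

Let $B$ be two plus the sum of all weights, and let $\ell(j)$ be the largest number of arcs on a path ending at $j$. Denote the origin by $0$, take the other nodes as the products, and set

$$\lambda_j=w_{0,j}\,B^{-\ell(j)},\qquad\rho_{i,j}=w_{i,j}\,B^{\ell(i)-\ell(j)},\qquad r_j=b_j\,B^{\ell(j)}.$$

Since $\ell$ increases along every arc, $\lambda$ and each row of $\rho$ sum to less than one. The powers of $B$ cancel along a path, so any set $S$ of original nodes has expected revenue $F(S)$. Finally, by (1), removing products with zero revenue from an assortment never lowers its expected revenue. We can therefore discard the inserted nodes from any solution. □

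In all of our timed graphs, the durations and the number of arcs on a path are bounded by constants. In particular, $F$ can be evaluated in polynomial time.

## 3 Bounded Patience and Very Light Tails

In this section, we prove the lower bound in Theorem 1. Customers who reach the same product at different times have different amounts of patience left. We use this difference to assign one of $m$ types to each customer. We then arrange that a customer is valuable only if she follows a route meant for her type.

### 3.1 Peaks

For $m\geq 2$, we say that $q$ has a *peak of order $m$* if, for every $\delta>0$, there are positive integers $\Delta$ and $k^*>(m-1)\Delta$ and a rational $w>0$ such that $q_{k^*}>0$ and

$$w^j\,q_{k^*+j\Delta}\le\delta\,q_{k^*}\qquad\text{for all integers } j \text{ with } 0<|j|<m.\tag{3}$$

**Lemma 5** *If $m\geq 2$ is the largest $k$ with $q_k>0$, then $q$ has a peak of order $m$. If $q_k>0$ for all $k$ and $(\ln q_k)/k\to-\infty$, then $q$ has peaks of all orders.*

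*Proof.* In the first case, take $k^*=m$, $\Delta=1$ and $w$ large.

In the second case, for $a>0$, let $k^*$ maximize $\ln q_k+ak-\sqrt k$. A maximizer exists, and $k^*\to\infty$ as $a\to\infty$. Let $\beta=a-1/(2\sqrt{k^*})$. Maximality gives, for all $k$,

$$\ln q_k-\ln q_{k^*}+\beta\,(k-k^*)\le-\frac{(\sqrt k-\sqrt{k^*})^2}{2\sqrt{k^*}}.$$

Take $\Delta=\lfloor k^*/m\rfloor$. For $k=k^*+j\Delta$ with $0<|j|<m$, we have $|\sqrt k-\sqrt{k^*}|\ge\Delta/(3\sqrt{k^*})$, so the right side tends to $-\infty$ as $a\to\infty$. Thus (3) holds for large $a$ and a rational $w$ close enough to $e^{\beta\Delta}$. □

### 3.2 Routes and Independent Sets

Let $G=(V,E)$ have $\nu$ vertices and maximum degree at most $m$. Take a disjoint copy of $G$ and join each $v\in V$ to its copy by $m-\deg(v)$ parallel edges. We obtain an $m$-regular multigraph on a set $W\supset V$.

By König's theorem, its adjacency matrix is the sum of the matrices of $m$ permutations $\sigma_1,\dots,\sigma_m$ of $W$. Let $A$ be the adjacency matrix divided by $m$. Then $A$ is symmetric, and $A_{u,v}$ is the fraction of indices $c\in[m]$ with $\sigma_c(v)=u$.

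The *nodes* are the tuples

$$(i,u,x,c)\in[m]\times W\times[2m]^m\times[m]^m,$$

and we call $i$ the *layer*. We write $x_{>t}=(x_{t+1},\dots,x_m)$ and define $x_{<t}$ similarly.

For $t\in[m]$, a *route of type $t$* is a triple $(v,\xi,y)\in V\times[m]\times[2m]^{m-t}$. It picks one random node in each layer $i=1,\dots,t$, independently across the layers, as follows.

* It sets $x_t=\xi+i$ and $x_{>t}=y$.
* It draws $x_{<t}$ and $c$ uniformly.
* It sets $u=\sigma_{c_t}(v)$ if $i<t$, and $u=v$ if $i=t$.

Thus the route visits random neighbors of $v$ and ends at $v$. Each route of type $t$ has *mass* $\mu_t=(2m)^{-(m-t+1)}$, so the routes with given $t$ and $v$ have total mass $1/2$.

Given a set $S$ of nodes, a route *succeeds* if its last node is in $S$ and its other nodes are not. Let $Z(S)$ be the sum, over all routes, of the mass times the probability of success. The next lemma shows that $Z$ measures independent sets up to a logarithmic factor. We let $\Lambda=\ln(m+1)\ge1$.

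**Lemma 6** *(a) If $I$ is independent in $G$, then the set $S$ of all nodes with $u\in I$ satisfies $Z(S)=m|I|/2$.*

*(b) Given any $S$, we can find in polynomial time an independent set $I$ of $G$ with $|I|\ge\nu/(m+1)$ and $Z(S)\le20\,\Lambda\,m\,|I|$.*

*Proof.* In part (a), a route succeeds with probability one if $v\in I$ and fails otherwise.

For part (b), call a route of type $t$ *light* if the expected number of its first $t-1$ nodes that lie in $S$ is at most $\Lambda$. By independence across the layers, any other route succeeds with probability at most $e^{-\Lambda}=1/(m+1)$. If $(v,\xi,y)$ is a light route of type $t$, then let $z_t(v,\xi,y)$ be the probability that its last node is in $S$. Set $z_t=0$ at all other arguments, including those with $v\notin V$ or $\xi\notin[m]$. Letting $\Omega=\sum_t\sum_{v,\xi,y}\mu_t\,z_t(v,\xi,y)$, we have

$$Z(S)\le\Omega+\frac{m\nu}{2(m+1)}.\tag{4}$$

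From now on, $(x,c)$ is uniformly distributed. Let $\omega_{i,u}$ be the indicator that $(i,u,x,c)\in S$ and that $(u,x_i-i,x_{>i})$ is a light route of type $i$. Define random vectors $\bar z_t\in[0,1]^W$, supported on $V$, by

$$\bar z_t(v)=\mathbb E[\omega_{t,v}\mid x_{>t}]=\frac1{2m}\sum_{\xi\in[m]}z_t(v,\xi,x_{>t}).$$

We have $\Omega=\sum_{t,v}\mathbb E[\omega_{t,v}]=\sum_{t,v}\mathbb E[\bar z_t(v)]$. We proceed in three steps.

*Step 1: Counting conflicts.* For $i<t$, let

$$J^t_{i,u}=z_t\big(\sigma_{c_t}^{-1}(u),\,x_t-i,\,x_{>t}\big)\in[0,1],\qquad J_{i,u}=\sum_{t>i}J^t_{i,u}.$$

Substituting $u=\sigma_{c_t}(v)$ and conditioning on $x_t=\xi+i$ and $x_{>t}=y$, we get

$$\sum_{u\in W}\mathbb E\big[\mathbf 1((i,u,x,c)\in S)\,J^t_{i,u}\big]=\sum_{v,\xi,y}\mu_t\,z_t(v,\xi,y)\ \mathbb P\{\text{node } i\text{ of route }(v,\xi,y)\text{ is in }S\}.$$

Only light routes contribute on the right side. Adding over all pairs $i<t$ gives

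$$\sum_{i,u}\mathbb E[\omega_{i,u}\,J_{i,u}]\le\Lambda\,\Omega.\tag{5}$$

*Step 2: Replacing conflicts by their conditional means.* Reveal the pairs $(x_t,c_t)$ in the order $t=m,\dots,1$. The variable $J^t_{i,u}$ is known once pair $t$ is revealed. Since the range of $x_t-i$ contains $[m]$, its conditional mean just before that time is $(A\bar z_t)(u)$, which does not depend on $i$.

Let $\bar J_{i,u}=\sum_{t>i}(A\bar z_t)(u)$. Using $e^{-a}\le1-a/2\le e^{-a/2}$ for $a\in[0,1]$ and conditioning successively, we obtain

$$\mathbb E\big[\exp(\bar J_{i,u}/2-J_{i,u})\big]\le1.$$

For $\omega\in\{0,1\}$ and any real $a$, we have $\omega a\le\omega\Lambda+e^{a-\Lambda}$. Apply this inequality with $\omega=\omega_{i,u}$ and $a=\bar J_{i,u}/2-J_{i,u}$. Taking expectations, adding over $i\in[m]$ and $u\in V$, and using (5), we get

$$\sum_{i,u}\mathbb E[\omega_{i,u}\,\bar J_{i,u}]\le4\Lambda\Omega+\frac{2m\nu}{m+1}.$$

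Since $\bar J_{i,u}$ is a function of $x_{>i}$, we may replace $\omega_{i,u}$ by $\bar z_i(u)$ on the left side. Therefore,

$$\mathbb E\Big[\sum_{i<t}\bar z_i^\top A\,\bar z_t\Big]\le4\Lambda\Omega+\frac{2m\nu}{m+1}.\tag{6}$$

*Step 3: Rounding.* Let $s=1/(10\Lambda)$. For each of the constantly many values of $x$, let $p=\frac sm\sum_t\bar z_t$. Select each $v\in V$ independently with probability $p(v)$, and delete one endpoint of each edge whose endpoints are both selected. The method of conditional expectations yields an independent set of size at least $\sum_vp(v)-\frac m2\,p^\top Ap$.

Let $I$ be the largest among these sets and a maximal independent set, so that $|I|\ge\nu/(m+1)$. We average over $x$, using (6) and $\bar z_t^\top A\bar z_t\le\sum_v\bar z_t(v)$, to obtain

$$m|I|\ \ge\ s\,\Omega-s^2\big(4\Lambda\Omega+2m|I|+\Omega/2\big)\ \ge\ 0.55\,s\,\Omega-0.02\,m|I|.$$

Thus $\Omega\le19\Lambda m|I|$, and the result follows from (4). □

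### 3.3 Enforcing the Routes

The next lemma shows that a single timed graph can carry all of the routes.

**Lemma 7** *If $q$ has a peak of order $m$, then we can construct in polynomial time a timed graph on the nodes above and an origin such that $0\le F(S)-Z(S)\le\nu/(m+1)$ for all $S$.*

*Proof.* Let $\epsilon=m^{-(m+1)}/(m+1)$. Define constants recursively by

$$\eta_1=1,\qquad B_t=\frac1{\epsilon\,\eta_t},\qquad\eta_{t+1}=\epsilon\,\eta_t\,B_t^{-2m}.$$

Each arc has a type and a *base weight*. We omit arcs whose base weight is zero.

* For each $t$, there is an arc of type $t$ from the origin to each node $(1,u,x,c)$. Its base weight is the sum, over routes of type $t$, of $\mu_t$ times the probability that the route starts at this node. Its weight is the base weight times $w^{-t}B_t^{-x_t}$, and its duration is $k^*-(t-1)\Delta$.
* For $i<s$, the only route of type $s$ that can pick the node $(i,u,x,c)$ is $(\sigma_{c_s}^{-1}(u),x_s-i,x_{>s})$. If this triple is a route, then there is an arc of type $s$ from the node to each node in layer $i+1$. Its base weight is the probability that the route picks the latter node. Its weight is the base weight times $\eta_s$, and its duration is $\Delta$.
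* The node $(\ell,u,x,c)$ has value $w^\ell B_\ell^{x_\ell}(\eta_\ell B_\ell)^{-(\ell-1)}/q_{k^*}$.

Here $k^*$, $\Delta$ and $w$ satisfy (3) for a value of $\delta$ that we choose below.

Consider a path whose first arc has type $t$ and whose last node is in layer $\ell$. Its duration is $k^*+(\ell-t)\Delta$. Write its payoff as the product of its base weights times a *multiplier*.

If $\ell\ne t$, then the multiplier is at most $C_1\,w^{\ell-t}q_{k^*+(\ell-t)\Delta}/q_{k^*}$, where $C_1$ depends only on $m$. Choosing $\delta=\epsilon/C_1$ makes it at most $\epsilon$.

If $\ell=t$, then the multiplier is a product with one factor for each arc after the first. An arc of type $s$ that changes the coordinate $x_t$ by $a$ contributes $(\eta_s/\eta_t)\,B_t^{a-1}$. There are three possibilities.

* If $s=t$, then $a=1$ and the factor is one.
* If $s<t$, then $a=0$ and the factor is $\epsilon\eta_s\le\epsilon$.
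* If $s>t$, then the factor is at most $(\eta_{t+1}/\eta_t)B_t^{2m}=\epsilon$.

So the paths that use only arcs of one type $t$ and end in layer $t$ have multiplier one. Each of them stays on a single route, and together they contribute exactly $Z(S)$ to $F(S)$.

Every other path has multiplier at most $\epsilon$. There are at most $m^{m+1}$ sequences of arc types. For each sequence, the products of base weights add up to at most $\nu/2$. Hence the other paths contribute at most $\epsilon\,m^{m+1}\nu/2\le\nu/(m+1)$. □

*Proof of Theorem 1.* The algorithm is in Lemma 3. Suppose that $q$ has a peak of order $m$ and that there is an $\alpha$-approximation. Let $I^*$ be a largest independent set of $G$. By Lemmas 4, 6 and 7, we can find a set $S$ and an independent set $I$ with

$$\alpha\,m|I^*|/2\ \le\ F(S)\ \le\ Z(S)+|I|\ \le\ 21\,\Lambda\,m|I|.$$

Thus the independent set problem with maximum degree $m$ has an approximation with ratio

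$$\frac{\alpha}{42\ln(m+1)}.\tag{7}$$

The theorem follows from Lemma 5 and (IS2). □

## 4 Tails That Fall Behind Their Geometric Trend

We turn to Theorem 2, whose part (a) follows from Lemma 3. Suppose that $q$ is neither bounded nor nearly geometric. Let

$$f(k)=\ln q_k,\qquad\gamma=\limsup_{k\to\infty}f(k)/k\in[-\infty,0].$$

If $\gamma=-\infty$, then $q$ has peaks of all orders by Lemma 5. For any constant $\alpha$, the ratio in (7) exceeds $m^{-c'}$ when $m$ is large. By (IS1), there is no $\alpha$-approximation unless $\mathrm P=\mathrm{NP}$.

Now suppose that $\gamma$ is finite and let $h(k)=\gamma k-f(k)$. We have $\liminf h(k)/k=0$. Also, $h$ is unbounded, since $q$ is not nearly geometric. Exactly one of the following holds.

* **Falling case.** There is $C_0\geq0$ such that $h(k')\ge h(k)-C_0$ for all $k'\ge k$. In this case, $h(k)\to\infty$.
* **Rising case.** The differences $h(k)-h(k')$ with $k<k'$ are unbounded from above.

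If $\gamma=0$, then $h=-f$ is nondecreasing, so we are in the falling case. We treat the falling case in this section, using only $\mathrm P\ne\mathrm{NP}$, which completes the proof of Theorem 2(c). The next lemma shows that we can distinguish customer types by the time scale on which they move.

**Lemma 8** *In the falling case, for every positive integer $L$ and every $\epsilon>0$, there are positive integers $\ell_1,\dots,\ell_L$ and positive rationals $a_1,\dots,a_L$ with the following property. For every sequence $(s_1,\dots,s_t)$ of elements of $[L]$ with $\max_is_i\ge t$, the quantity*

$$\Phi=a_{s_1}\cdots a_{s_t}\ q_{\ell_{s_1}+\dots+\ell_{s_t}}$$

*lies in $[1,2]$ if $s_1=\dots=s_t=t$, and is at most $\epsilon$ otherwise.*

*Proof.* We claim that, for every positive integer $s$ and every $C$, there is a positive integer $\ell$ such that

$$h(s\ell)\ge0\qquad\text{and}\qquad h(j\ell)\ge\tfrac js\,h(s\ell)+C\quad\forall\,j\in[s-1].\tag{8}$$

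Fix $C_1>0$ and choose $k_1$ such that $h(k)>C_1$ for all $k\ge k_1$. On this range, the ratio $(h(k)-C_1)/k$ is positive and has lower limit zero. So there is $k\ge sk_1$ at which the ratio takes a value $\beta\le1$ that is its minimum over $[k_1,k]$.

Let $\ell=\lfloor k/s\rfloor$. For $j\in[s]$, we have $h(j\ell)\ge C_1+\beta j\ell$. We also have $h(s\ell)\le h(k)+C_0\le C_1+\beta s\ell+s+C_0$. Therefore, $h(j\ell)-\frac jsh(s\ell)\ge C_1/s-s-C_0$ for $j<s$. Taking $C_1$ large proves the claim.

Choose $\ell_1,\dots,\ell_L$ in this order, writing $H_s=h(s\ell_s)$. We let $\ell_s$ satisfy (8) with $C=C_0+L\sum_{s'<s}H_{s'}+\ln(2/\epsilon)$. For the moment, let $a_s=q_{s\ell_s}^{-1/s}$. The terms that involve $\gamma$ cancel, so

$$\ln\Phi=\sum_i\frac{H_{s_i}}{s_i}-h\Big(\sum_i\ell_{s_i}\Big).$$

Let $s=\max_is_i$ and suppose that it appears $j$ times. We have $j\le t\le s$. If $j=s$, then all entries equal $t$ and $\Phi=1$. Otherwise,

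$$\ln\Phi\le\tfrac jsH_s+L\sum_{s'<s}H_{s'}-h(j\ell_s)+C_0\le\ln(\epsilon/2).$$

There are finitely many sequences, so we can round each $a_s$ up to a nearby rational. □

**Lemma 9** *In the falling case, there is no $\alpha$-approximation for any constant $\alpha>0$ unless $\mathrm P=\mathrm{NP}$.*

*Proof.* Let $G$ have $\nu$ vertices and maximum degree at most $d$. Greedily color its vertices with $L=d^2+1$ colors so that distinct vertices within distance two have different colors. Apply Lemma 8 with $\epsilon=L^{-L}/(d+1)$.

Each vertex of color $t$ becomes a node in layer $t$ with value one. For each such vertex $v$, create a *designated path* from the origin to $v$ that consists of $t$ new arcs. These arcs have type $t$, weight $a_t$ and duration $\ell_t$. For $i<t$, the node of this path in layer $i$ is the neighbor of $v$ with color $i$ if there is one, and a new node of value zero otherwise.

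By the coloring, each node other than the origin lies on at most one designated path of each type. So at most $L^L$ paths from the origin end at any node. Furthermore, the only path of pure type $t$ from the origin to a vertex of color $t$ is its designated path. Every arc that enters layer $t$ has type at least $t$, so Lemma 8 applies to all paths from the origin. It follows that each designated path has payoff in $[1,2]$, while all other paths together have payoff at most $\nu/(d+1)$.

Consequently, $F(I)\ge|I|$ for every independent set $I$. Conversely, given $S$, let $I_S$ consist of the vertices in $S$ that have no neighbor of smaller color in $S$. This set is independent, and $F(S)\le2|I_S|+\nu/(d+1)$. The larger of $I_S$ and a maximal independent set thus has size at least $F(S)/3$.

By Lemma 4, we obtain an $(\alpha/3)$-approximation for the independent set problem for every constant $d$. The result follows from (IS1). □

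## 5 Tails That Rise Relative to Their Geometric Trend

It remains to treat the rising case. An example is

$$q_k=\theta^{k-1}\big(1+(k-1)(1-\theta)\big),\qquad \theta\in(0,1),$$

where $M-1$ is the sum of two independent geometric variables. This tail differs from a geometric one only by a linear factor. We no longer try to distinguish many customer types. Instead, we show that the tail can single out the paths with exactly one long delay, and that this is enough for hardness.

**Lemma 10** *In the rising case, for every positive integer $D$ and every $\delta>0$, there are positive integers $H$ and $\Delta$ and a rational $w>0$ such that*

$$w^{j-1}\,q_{H+d+j\Delta}\le\delta\,q_{H+d+\Delta}\qquad\forall\,d\in\{0,\dots,D\},\ j\in\{0,2,3,\dots\}.$$

*Proof.* Take $C>2D|\gamma|$. There are $H<k$ with $h(H)-h(k)>C$, which means that $f(k)-f(H)>C+\gamma(k-H)$. Since $f$ is nonincreasing, we have $|\gamma|(k-H)>C$, so $k\ge H+2D$.

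Consider the ratio $(f(k')-f(H)-C)/(k'-H)$ over $k'\ge H+2D$. It exceeds $\gamma$ at $k'=k$ and has upper limit $\gamma$. So it attains a maximum $\beta>\gamma$, at a point that we write as $H+D+\Delta$ with $\Delta\ge D$. Choose a rational $w>0$ with

$$-\beta\Delta-C/2-1\ \le\ \ln w\ \le\ -\beta\Delta-C/2.$$

We bound $f(H+d+j\Delta)+j\ln w$ by using the monotonicity of $f$.

* For $j=0$, it is at most $f(H)$.
* For $j\ge2$, it is at most $f(H+j\Delta)+j\ln w\le f(H)+C-jC/2\le f(H)$.
* For $j=1$, it is at least $f(H+D+\Delta)+\ln w\ge f(H)+C/2-|\gamma|D-1$.

Taking $C$ large gives the result. □

A *unique game* with $R$ labels is a bipartite graph on a vertex set $Y$, without isolated vertices, in which each edge carries a bijection between the labels $[R]$ of its two endpoints. A labeling of $Y$ satisfies an edge if the bijection pairs the two chosen labels.

The **Unique Games Conjecture** (Khot 2002) states that, for every $\epsilon>0$, there is $R\ge2$ such that it is NP-hard to distinguish the following two kinds of games with $R$ labels. In a *yes instance*, some labeling satisfies at least a $1-\epsilon$ fraction of the edges. In a *no instance*, every labeling satisfies at most an $\epsilon$ fraction.

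Fix an integer $K\ge2$ and take $\epsilon=K^{-4}$. Let $\pi$ be the distribution on $Y$ that is proportional to the degrees. The *label walk* $X_1,\dots,X_K$ on $Y\times[R]$ starts at $(y,a)$ with probability $\pi(y)/R$. At each step, it crosses a uniformly chosen edge at its current vertex and maps its label through the bijection of that edge. The starting distribution is stationary. For a tuple $T=(T_1,\dots,T_K)$ of subsets of $Y\times[R]$, define

$$\mathrm{hit}(T)=\mathbb P\{X_k\in T_k\text{ for some }k\},\qquad\mathrm{cov}(T)=\sum_{k=1}^K\pi\big(\{y:(y,a)\in T_k\text{ for some }a\}\big).$$

**Lemma 11** *In a yes instance, some $T$ has $\mathrm{cov}(T)=K$ and $\mathrm{hit}(T)\le2/R$. In a no instance, every $T$ satisfies $\mathrm{cov}(T)\le1+R\,\mathrm{hit}(T)$.*

*Proof.* In a yes instance, let each $T_k$ consist of the pairs $(y,a)$ used by the good labeling. The label of $X_k$ is uniform and independent of the edges crossed, and each crossed edge is uniform. After the first step, the walk can enter the set only through an unsatisfied edge. So $\mathrm{hit}(T)\le1/R+(K-1)\epsilon/R\le2/R$.

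In a no instance, we may assume that each $T_k$ contains at most one label for each vertex. Deleting the other labels preserves $\mathrm{cov}(T)$ and does not increase $\mathrm{hit}(T)$. Let $g_k$ be the indicator of $T_k$ and let $Q$ be the transition operator of the walk. We use the inner product $\langle g,g'\rangle=\sum_{y,a}\pi(y)\,g(y,a)\,g'(y,a)$. Then $\|g_k\|\le1$, and $Q$ is a contraction by stationarity. For $k<l$,

$$R\ \mathbb P\{X_k\in T_k,\ X_l\in T_l\}=\langle g_k,Q^{l-k}g_l\rangle\le\|Qg_l\|.$$

Since the edges carry bijections, $\sum_a(Qg_l)(y,a)\le1$ for each $y$. Letting $a^*(y)$ maximize $(Qg_l)(y,a)$, we get

$$\|Qg_l\|^2\le\sum_y\pi(y)\,(Qg_l)(y,a^*(y)).$$

The right side is the probability that a uniformly chosen and uniformly oriented edge $(y,y')$ pairs $a^*(y)$ with the label of $y'$ in $T_l$. The graph is bipartite, so conditional on the side that contains $y$, these labels form a single partial labeling. The probability is therefore at most $\epsilon$, and $\|Qg_l\|\le K^{-2}$. The Bonferroni inequality now gives

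$$R\,\mathrm{hit}(T)\ \ge\ \mathrm{cov}(T)-\binom K2K^{-2}\ \ge\ \mathrm{cov}(T)-1.\qquad\square$$

In the next lemma, we place $R$ copies of the walk in sequence. Each copy earns its coverage from the customers who reach it, and its hitting probability is the fraction of those customers lost to the later copies.

**Lemma 12** *Assume $\mathrm P\ne\mathrm{NP}$ and the Unique Games Conjecture. In the rising case, there is no $\alpha$-approximation for any constant $\alpha>0$.*

*Proof.* We build a timed graph with $R$ stages. Stage $s$ consists of the layers $p=(s-1)K+1,\dots,sK$ and a *gate* $z_s$ of value zero. Layer $p$ has a node $(p,y,a)$ for each $(y,a)\in Y\times[R]$. We give this node the *depth* $(p-1)(R+1)+a$, and we give $z_s$ the depth $(s-1)K(R+1)$. All depths lie in $\{0,\dots,D\}$, where $D=RK(R+1)$.

Let $\eta\in(0,1)$ be a rational constant, chosen below as a function of $R$ and $K$, and let $\zeta=\eta^{R+1}$. Take $H$, $\Delta$ and $w$ from Lemma 10 with $\delta=\zeta^{R^2K+1}$. The origin has a single arc, which leads to $z_1$ and has duration $H$. Its weight and base weight are one. The other arcs are of three kinds.

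* *Walk arcs* lead from $z_s$ to the first layer of stage $s$, from each layer to the next layer in the same stage, and from the last layer of stage $s<R$ to $z_{s+1}$. Their weights are, respectively, the starting probabilities of the label walk, its transition probabilities, and one. Their base weights equal their weights.
* *Scan arcs* lead from $(p,y,a)$ to $(p,y,a+1)$. They have base weight one and weight $\eta$.
* *Long arcs* lead from $z_s$ to $(p,y,1)$ for every layer $p$ in stage $s$ and every $y$. They have base weight $\pi(y)$ and weight $\pi(y)\,w\,\zeta^{-p}$.

The depth increases along each of these arcs. The duration of an arc is this increase, plus $\Delta$ if the arc is long. A node $(p,y,a)$ with depth $d$ has value $\zeta^p\,\eta^{1-a}/(w\,q_{H+d+\Delta})$.

Consider a path from the origin to this node that uses $i$ scan arcs and $j$ long arcs. Suppose that the long arcs enter the layers $p_1<\dots<p_j\le p$, and note that $j\le R$. The payoff of the path is the product of its base weights times the multiplier

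$$\eta^{\,i+1-a}\ \zeta^{\,p-p_1-\dots-p_j}\ \frac{w^{j-1}q_{H+d+j\Delta}}{q_{H+d+\Delta}}.$$

Call the path *proper* if, after reaching $z_1$, it follows walk arcs to a gate, takes a long arc, and then uses only scan arcs. A proper path has multiplier one. Every other path has multiplier at most $\eta$, as the following cases show.

* If $j=1$ and $p_1=p$, then exactly $a-1$ scan arcs follow the long arc. An improper path has another scan arc before it, so $i\ge a$.
* If $j=1$ and $p_1<p$, then the multiplier is at most $\eta^{-R}\zeta=\eta$.
* If $j\ne1$, then the multiplier is at most $\eta^{-R}\zeta^{-R^2K}\delta=\eta$.

The *pattern* of a path lists the kind of each arc and the layer or gate that it enters. The number of patterns is at most an integer $C_2\geq2$ that depends only on $R$ and $K$. For each pattern, the products of base weights add up to at most one. We choose $\eta=1/C_2$, so the improper paths have total payoff at most one.

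It is enough to consider sets $S$ without gates. Such a set specifies a tuple $T^s$ for each stage $s$. The proper paths contribute exactly

$$\sum_{s=1}^R\mathrm{cov}(T^s)\prod_{s'<s}\big(1-\mathrm{hit}(T^{s'})\big)\tag{9}$$

to $F(S)$. Indeed, the product is the weight that reaches $z_s$ along walk arcs while avoiding $S$. After a long arc to $(p,y,1)$, exactly one continuation along scan arcs is counted if $S$ contains some $(p,y,a)$, and none is counted otherwise.

In a yes instance, Lemma 11 gives

$$\max F\ \ge\ K\sum_{s=0}^{R-1}(1-2/R)^s\ \ge\ \frac{KR}2\,(1-e^{-2})\ \ge\ \frac{2KR}5.$$

In a no instance, substitute $\mathrm{cov}(T^s)\le1+R\,\mathrm{hit}(T^s)$ in (9). The sum $\sum_s\mathrm{hit}(T^s)\prod_{s'<s}(1-\mathrm{hit}(T^{s'}))$ telescopes to at most one. So (9) is at most $2R$, and $\max F\le2R+1\le3R$.

For $K>15/(2\alpha)$, Lemma 4 shows that an $\alpha$-approximation distinguishes the two kinds of instances. □

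Lemma 12 covers the last remaining case, so the proof of Theorem 2 is complete.

## 6 Single Resource and Network Revenue Management

Consider $T$ time periods with one customer in each period. Resource $i$ has capacity $c_i$, and a sale of product $j$ consumes $a_{i,j}\ge0$ units of it. The choice based linear program chooses the distribution of a random subset $S$ to solve

$$\max\Big\{T\sum_jr_j\,\mathbb E[P_{j,S}]\ :\ T\sum_ja_{i,j}\,\mathbb E[P_{j,S}]\le c_i\quad\forall\,i\Big\}.\tag{Choice Based}$$

Its optimal objective value is an upper bound on the expected revenue of any policy (Liu and van Ryzin 2008). In the single resource problem, there is one resource with a positive integer capacity, each sale consumes one unit, and we seek a policy with the largest expected revenue. We allow a solution or a policy to be given as a polynomial time procedure that samples the subset to offer.

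**Theorem 13** *The following hold both for the Choice Based linear program and for the single resource problem.*

*(a) There is an $\Omega(1/m)$-approximation if $q_{m+1}=0$, and a constant factor approximation if $q$ is nearly geometric.*

*(b) The lower bounds in Theorems 1 and 2 remain valid, with a possibly larger constant $C$ and with $\mathrm{NP}\not\subseteq\mathrm{BPP}$ in place of $\mathrm P\ne\mathrm{NP}$.*

*Proof.* We begin part (a) with the linear program. Suppose that $q_{m+1}=0$. By (1), $P_{j,S}\le\mathbf 1(j\in S)\,P_{j,\{j\}}$. So we obtain an upper bound by maximizing $T\sum_jr_jy_j$ subject to $T\sum_ja_{i,j}y_j\le c_i$ and $0\le y_j\le P_{j,\{j\}}$. Given an optimal $y$, offer each product $j$ independently with probability $y_j/(mP_{j,\{j\}})\le1/m$, reading $0/0$ as zero. The argument in Lemma 3 gives $y_j/(em)\le\mathbb E[P_{j,S}]\le y_j$. This solution is feasible and has ratio $1/(em)$.

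Suppose that $q$ is nearly geometric. Solve the linear program with the probabilities $\tilde P$ in (2) and the capacities $c_i/\kappa_2$. We can do so in polynomial time, since the separation problem for its dual is an assortment problem under the standard model. By (2), the solution is feasible for the original problem.

To bound its value, take an optimal solution to the original problem, use it with probability $\kappa_1/\kappa_2$, and offer nothing otherwise. This solution is feasible for the modified problem, where it earns at least $\kappa_1/\kappa_2^2$ times the original optimum. Using (2) once more, we obtain the ratio $(\kappa_1/\kappa_2)^2$.

For the single resource problem, sample independently from a feasible solution to the linear program in each period, as long as capacity remains. By Markov's inequality, the capacity runs out before period $t$ with probability at most $(t-1)/T$. The policy therefore earns at least half of the objective value of that solution.

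For part (b), take one period and one unit of a single resource, which every sale consumes. An $\alpha$-approximation for either problem samples an assortment whose expected revenue is at least $\alpha$ times the optimum of the Assortment problem. One sample earns an $\alpha/2$ fraction of this optimum with probability at least $\alpha/2$. We can evaluate revenues on the instances that we constructed, so taking the best of $O(1/\alpha)$ samples gives a randomized $(\alpha/2)$-approximation on them. Our reductions then place NP in BPP, under the Unique Games Conjecture where it was used. □

## 7 Conclusions

We studied how much of the tractability of the Markov chain choice model survives when customers have limited patience. With a large limit of $m$ visits, a random assortment has the best possible guarantee up to a factor $O(\log^3m)$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. With unbounded patience, assuming $\mathrm P\ne\mathrm{NP}$ and the Unique Games Conjecture, a constant guarantee is possible only when the patience is memoryless up to constant factors. In that case, the algorithm for the standard model already provides one.

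These are worst case results, and our instances use widely spread revenues. Some spread is unavoidable. By Berbeglia and Joret (2020), revenue ordered assortments earn a $1/(1+\ln(r_{\max}/r_{\min}))$ fraction of the optimum under every random utility model, where $r_{\min}$ is the smallest positive revenue. It remains open whether the Markov structure allows a better dependence on this spread. We also leave open the exact logarithmic factor in Theorem 1, and a proof of Lemma 12 that does not go through unique games.
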